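# A Short Proof of Linear Speedup for Federated Averaging and Nesterov FedAvg

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg) trains one model on many devices that hold different data and communicate only occasionally. The main theorem of Qu, Lin, Li, Zhou and Zhou states that, for strongly convex and smooth objectives, its last iterate converges with a speedup linear in the number of participating devices. We give a one-page proof of this theorem, with the same assumptions and learning rates and with explicit absolute constants. The proof treats a communication round as one inexact gradient step. A single radius bounds both the bias of this step and its second-order error, so the step does not have to be small. Full and partial participation then follow from the same induction. Short additional arguments recover the corresponding rates for convex objectives and for Nesterov accelerated FedAvg.

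## 1. Introduction

In federated learning, a server coordinates the training of a model on data that never leave the devices holding them. Any convergence analysis has to deal with two features of this setting:

1) **Data heterogeneity:** each device has its own objective, so local models drift apart between communications.

2) **System heterogeneity:** the server hears from only a sample of the devices in each round.

The standard algorithm is FedAvg (McMahan et al., 2017). For strongly convex objectives, Stich (2019) proved linear speedup with identical data, and Li et al. (2020) proved an $\mathcal O(1/T)$ rate under both kinds of heterogeneity. Theorem 1 of Qu et al. (2023) achieves both at once. After $T$ local steps, with $K$ devices sampled per round, the last iterate has error $\mathcal O(1/KT)$.

Their proof has several layers. It follows the squared distance from a virtual average to the minimizer at every local step, and bounds the spread of the devices around that average. To cancel one term of this recursion, it runs a second descent argument on function values. It then solves the recursion and converts distances to function values. Partial participation requires a further recursion over rounds. How much of this structure does the theorem need? We show that one application of smoothness per round is enough.

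| Participation | Strongly convex | Convex |
|---|---|---|
| Full | $\mathcal O\big(\frac1{NT}+\frac{E^2}{T^2}\big)$ | $\mathcal O\big(\frac1{\sqrt{NT}}+\frac{NE^2}{T}\big)$ |
| Partial | $\mathcal O\big(\frac E{KT}+\frac{E^2}{T^2}\big)$ | $\mathcal O\big(\frac E{\sqrt{KT}}+\frac{KE^2}{T}\big)$ |

*Table 1: The rates of Qu et al. (2023) reproved here for FedAvg and Nesterov FedAvg. There are $N$ devices and $E$ local steps per round.*

### 1.1 Our Contributions

First, we give a short proof of the main theorem of Qu et al. (Theorem 1 below). The whole argument is in Appendix A. It uses no distance recursion, no averaged iterates inside a round, no consensus lemma, and no smallness condition on the learning rate. The constants are absolute, and convexity can be weakened to the Polyak–Łojasiewicz (PL) inequality.

Second, we obtain their Theorems 2–4, on convex objectives and Nesterov momentum, from the same description of a round. None of this material is needed for Theorem 1.

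Third, we identify one case in which the original statement needs a correction: sampling without replacement with unequal device weights. Appendix D gives a counterexample and proves two valid forms of the theorem for that case.

### 1.2 Connections with Inexact Gradient Methods

Most of our ingredients are known. Viewing a block of updates as one gradient step with an error is classical for incremental methods (Bertsekas and Tsitsiklis, 2000). It was applied to FedAvg by Karimireddy et al. (2020), Huo et al. (2020), Yang et al. (2021) and Wang et al. (2026), among others. The use of function values with the PL inequality follows Polyak (1963) and Karimi et al. (2016), and in federated learning Haddadpour and Mahdavi (2019). Our variance computation is essentially that of Li et al. (2020).

The closest relatives of our descent estimate are the proof of Theorem 1 in Yu et al. (2019) and Lemma 2 of Ajalloeian and Stich (2020). We take the polarization step from the former. Both results require a step of length at most $1/L$, and the round-based analyses of FedAvg just cited require the learning rates of a round to sum to $\mathcal O(1/L)$.

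The schedule of Qu et al. violates this requirement. When $E\ge32L/\mu$, the learning rates of the first round sum to at least $2/\mu$. Our contribution is the observation that bounded gradients make the requirement unnecessary, together with the short proof this allows.

## 2. Setup

The problem is to minimize

$$F(w)=\sum_{k=1}^Np_kF_k(w),\qquad p_k\ge0,\quad\sum_kp_k=1,$$

where $F_k$ is the average loss over the finite data set of device $k$. Let $w^*$ be a minimizer, $F^*=F(w^*)$, and $\nu_{\max}=N\max_kp_k$. For a random vector $X$ we write

$$|X|=\big(\mathbb E\|X\|^2\big)^{1/2},\qquad\Delta(X)=\mathbb EF(X)-F^*.$$

The quantity $|\cdot|$ is a norm, so it satisfies the triangle inequality.

### 2.1 The FedAvg Algorithm

All devices start from a fixed point $w_0$ and iterate

$$v_{t+1}^k=w_t^k-\alpha_tg_{t,k},\qquad w_{t+1}^k=\begin{cases}v_{t+1}^k&\text{if }E\nmid t+1,\\ \sum_{j\in\mathcal S_{t+1}}q_jv_{t+1}^j&\text{if }E\mid t+1.\end{cases}\tag{1}$$

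Here $g_{t,k}=\nabla F_k(w_t^k,\xi_t^k)$ is the gradient of the loss at a uniformly drawn local data point $\xi_t^k$. The data points and the samples $\mathcal S_t$ are mutually independent. We set $\bar w_t=\sum_kp_kw_t^k$ and $\bar v_t=\sum_kp_kv_t^k$.

Under **full participation**, $\mathcal S_t$ contains every device and $q_k=p_k$. Under **partial participation**, it consists of $K\le N$ draws made in one of two ways:

- **Scheme I** draws independently with law $p$, counts repeats, and uses $q_k=1/K$.
- **Scheme II** draws uniformly without replacement and uses $q_k=p_kN/K$. As in Li et al. (2020), we take $p_k=1/N$ for this scheme. Unequal weights are treated in Appendix D.

If the number of draws changes from round to round, $K$ may be any lower bound on it.

### 2.2 Assumptions

We fix a horizon $T\ge1$ and use the four assumptions of Qu et al. Each is required for every device $k$.

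**Assumption 1 (Smoothness).** $F_k(v)\le F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac L2\|v-w\|^2$ for all $v,w$.

**Assumption 2 (Strong convexity).** $F_k(v)\ge F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$.

**Assumption 3 (Bounded local variance).** $|g_{t,k}-\nabla F_k(w_t^k)|\le\sigma_k$ for $t<T$.

**Assumption 4 (Bounded local gradient).** $|g_{t,k}|\le G$ for $t<T$.

By Jensen's inequality, Assumption 4 gives $|\nabla F_k(w_t^k)|\le G$. Averaging Assumptions 1 and 2 over $k$ and minimizing both sides over $v$ gives

$$2\mu\,(F(w)-F^*)\le\|\nabla F(w)\|^2\le2L\,(F(w)-F^*).\tag{2}$$

The left inequality is the PL inequality. We quote one outside fact: a convex function satisfying Assumption 1 has an $L$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5).

Finally, put $\kappa=L/\mu$, $\sigma^2=\sum_kp_k\sigma_k^2$, and

$$V=\begin{cases}\nu_{\max}\sigma^2/N&\text{under full participation},\\ \nu_{\max}\sigma^2/N+EG^2/K&\text{under partial participation}.\end{cases}$$

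## 3. Linear Speedup of Federated Averaging

### 3.1 Strongly Convex and Smooth Objectives

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\alpha_t=\frac4{\mu(t+\gamma)}$ with $\gamma=\max\{32\kappa,E\}$. Under full or partial participation, FedAvg satisfies*

$$\mathbb EF(\bar w_T)-F^*\le B_T:=\frac{64\,\kappa V}{\mu(T+\gamma)}+\frac{512\,\kappa^2E^2G^2}{\mu(T+\gamma)^2}.$$

**Proof sketch.** In a round that starts from the model $x$ at time $a$, every device stays within $R=E\alpha_aG$ of $x$. The round therefore maps $x$ to $x-\eta h+z$, where $\eta$ is the sum of the learning rates, $h$ is within $LR$ of $\nabla F(x)$, and $z$ is centered noise. The same radius bounds $|\eta h|$, so the second-order term in the smoothness inequality costs no more than the bias. For every $\eta>0$ this gives

$$\Delta(x-\eta h+z)\le(1-\mu\eta)\Delta(x)+\eta L^2R^2+L|z|^2.$$

This inequality carries the bound $B_t$ from the start of a round to its end. Appendix A has the details.

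**Linear speedup.** Substituting $V$ gives

$$\mathbb EF(\bar w_T)-F^*=\mathcal O\left(\frac{\kappa EG^2/\mu}{KT}+\frac{\kappa\nu_{\max}\sigma^2/\mu}{NT}+\frac{\kappa^2E^2G^2/\mu}{T^2}\right),$$

with the first term absent under full participation. These are the two bounds of Qu et al., term by term, and they hold whether or not $E$ divides $T$. The original proof enlarges its constant by a factor that depends on $\|w_0-w^*\|$. Here the constant is absolute.

**Communication complexity.** The consequences for communication are unchanged. Full participation retains the rate $\mathcal O(1/NT)$ for $E=\mathcal O(\sqrt{T/N})$. Partial participation has rate $\mathcal O(1/KT)$ for $E=\mathcal O(1)$.

**Weaker hypotheses.** The proof uses Assumptions 1 and 2 only through the Lipschitz continuity of the $\nabla F_k$ and the PL inequality for $F$. It therefore covers non-convex objectives with these two properties. It also works for every $\gamma\in[E,32\kappa E]$, and the choice $\gamma=E$ requires no knowledge of $L$.

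**Comparison with related works.** The shortest other route we know is to adapt the per-step non-convex inequality of Yu et al. (2019), adding the PL inequality and a sampling term. That route also avoids the distance recursion. It still needs the virtual average at each step, a lemma on the spread around that average, the condition $\alpha_t\le1/L$, and a recursion that distinguishes local steps from communication steps. Our proof needs none of these.

The round-based proofs of Karimireddy et al. (2020), Yang et al. (2021) and Wang et al. (2026) absorb the drift using small learning rates. This additional work lets them dispense with Assumption 4, which we do not attempt. Their results do not cover the schedule in Theorem 1.

### 3.2 Convex Smooth Objectives

The same treatment of the second-order term applies without strong convexity. The proof is in Appendix B.

**Theorem 2.** *Let each $F_k$ be convex and let Assumptions 1, 3 and 4 hold. For any constant learning rate $\alpha>0$, FedAvg satisfies*

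$$\min_{t\le T}\mathbb EF(\bar w_t)-F^*\le C_T:=\frac{\|w_0-w^*\|^2}{\alpha T}+2\alpha V+5L\alpha^2E^2G^2.$$

Taking $\alpha$ proportional to $\sqrt{N/T}$ under full participation, or to $\sqrt{K/T}$ under partial participation, gives the convex rates in Table 1.

## 4. Linear Speedup of Nesterov Accelerated Federated Averaging

Nesterov FedAvg keeps the first update in (1). In the second, it replaces each $v_{t+1}^k$ by $v_{t+1}^k+m_t^k$, where

$$m_t^k=\beta_t(v_{t+1}^k-v_t^k),\qquad v_0^k=w_0.$$

For the parameters below, momentum enlarges the radius of a round by only a constant factor. Both proofs are in Appendix C.

### 4.1 Strongly Convex and Smooth Objectives

**Theorem 3.** *Let Assumptions 1–4 hold. Set $\gamma=\max\{32\kappa,E\}$, $\alpha_t=\frac6{\mu(t+\gamma)}$ and $\beta_{t-1}=\frac3{14(t+\gamma-6)\max\{\mu,1\}}$. Then Nesterov FedAvg satisfies $\mathbb EF(\bar v_T)-F^*\le31B_T$.*

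### 4.2 Convex Smooth Objectives

**Theorem 4.** *Under the hypotheses of Theorem 2, Nesterov FedAvg with constant momentum $\beta\in[0,\frac1{10}]$ satisfies $\min_{t\le T}\mathbb EF(\bar v_t)-F^*\le35C_T$.*

For $T\ge K$, the choice $\alpha=\beta=\frac1{10}\sqrt{K/T}$ gives the rate in Table 1. Under full participation, replace $K$ by $N$.

## 5. Concluding Remarks

Under bounded gradients, the linear speedup of FedAvg follows from two properties of a round: how far a device can move, and how much noise the average carries. The bound on the first relies on Assumption 4. We have therefore not treated the overparameterized results of Qu et al., which do not make that assumption.

## Appendix A. Proof of Theorem 1

Cut $[0,T)$ at the multiples of $E$ into *rounds* $[a,b)$. Only the last round can be shorter than $E$. For a given round, with sums over $a\le t<b$ and $1\le k\le N$, put

$$x=\bar w_a,\qquad\eta=\sum_t\alpha_t,\qquad R=E\alpha_aG,\qquad h=\frac1\eta\sum_{t,k}\alpha_tp_k\nabla F_k(w_t^k).$$

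We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1 (A round is one inexact step).** *If $\alpha_t$ is non-increasing, then $\bar w_b=x-\eta h+z$, where $|z|^2\le(b-a)\alpha_a^2V$ and*

$$|\eta h|\le R,\qquad|h-\nabla F(x)|\le LR,\qquad\mathbb E[z\mid x]=0.\tag{3}$$

**Lemma 2 (Progress of a step of any length).** *For any $\eta>0$, $R\ge0$ and random vectors $x,h,z$ satisfying (3),*

$$\Delta(x-\eta h+z)\le(1-\mu\eta)\Delta(x)+\eta L^2R^2+L|z|^2.$$

**Proof of Theorem 1.** By (2) and $\gamma\le32\kappa E$, we have $\Delta(w_0)\le G^2/(2\mu)\le B_0$.

Suppose that $\Delta(\bar w_a)\le B_a$ at the start of a round, and let $\theta=\frac{a+\gamma}{b+\gamma}$, so that $\theta^2B_a\le B_b$. Since $\mu\eta\ge\frac{3(b-a)}{b+\gamma}=3(1-\theta)$, Bernoulli's inequality gives $1-\mu\eta\le\theta^3$. Since $b-a\le E\le\gamma$, we have $\alpha_a\le\frac8{\mu(b+\gamma)}$. The two lemmas and $\eta\le(b-a)\alpha_a$ now give

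$$\Delta(\bar w_b)\le\theta^3B_a+(b-a)\big(L\alpha_a^2V+L^2\alpha_a^3E^2G^2\big)\le\theta B_b+(1-\theta)B_b=B_b.$$

The last round ends at $b=T$. ∎

### A.1 Deferred Proofs of the Two Lemmas

**Proof of Lemma 1.** Each device starts at $x$ and takes at most $E$ steps, each of size $|\alpha_tg_{t,k}|\le\alpha_aG$. Hence

$$|w_t^k-x|\le R\quad(a\le t<b),\qquad|v_b^k-x|\le R.\tag{4}$$

The vector $h$ is a weighted average of the $\nabla F_k(w_t^k)$, and $\nabla F(x)$ is the same average of the $\nabla F_k(x)$. So $|\eta h|\le\eta G\le R$, and $|h-\nabla F(x)|\le LR$ by (4). The remainder is

$$z=\sum_{t,k}\alpha_tp_k\big(\nabla F_k(w_t^k)-g_{t,k}\big)+(\bar w_b-\bar v_b).$$

Reveal the data points one at a time in order of $t$, and the sampled devices last. Each term of $z$ has mean zero given everything revealed before it. Thus $z$ has mean zero given the history up to time $a$, and its terms are orthogonal.

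The sum over $t,k$ contributes at most $(b-a)\alpha_a^2\sum_kp_k^2\sigma_k^2\le(b-a)\alpha_a^2\nu_{\max}\sigma^2/N$ to $|z|^2$.

The term $\bar w_b-\bar v_b$ vanishes unless devices are sampled at time $b$. In that case $b-a=E$, and the term is the mean of $K$ draws with law $p$ from the centered vectors $e_k=v_b^k-\bar v_b$. Given these vectors, distinct draws are uncorrelated in Scheme I. In Scheme II their expected inner product is $-\sum_k\|e_k\|^2/(N(N-1))\le0$. A variance is at most the second moment about any point, so

$$|\bar w_b-\bar v_b|^2\le\frac1K\sum_kp_k|v_b^k-x|^2\le\frac{R^2}K=(b-a)\alpha_a^2\frac{EG^2}K.\qquad∎$$

**Proof of Lemma 2.** By (3), $\mathbb E\langle\nabla F(x),z\rangle=0$ and

$$\tfrac12|z-\eta h|^2\le|\eta h|^2+|z|^2\le\eta R|h|+|z|^2.\tag{5}$$

Smoothness of $F$ therefore gives

$$\begin{aligned}\Delta(x-\eta h+z)-\Delta(x)-L|z|^2&\le-\eta\,\mathbb E\langle\nabla F(x),h\rangle+\eta LR|h|\\&=\frac\eta2\Big(\underbrace{|h-\nabla F(x)|^2}_{\le L^2R^2}+\underbrace{2LR|h|-|h|^2}_{\le L^2R^2}-|\nabla F(x)|^2\Big).\end{aligned}$$

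Finally, $|\nabla F(x)|^2\ge2\mu\Delta(x)$ by (2). ∎

This completes the proof of the main theorem.

## Appendix B. Proof of Theorem 2

**Lemma 3 (Progress in the convex case).** *Let $h$ be the average gradient of a round. Let $y,z$ be random vectors with $\mathbb E[z\mid y]=0$ and $|w_t^k-y|\le r$ for all $k$ and $a\le t<b$. If $\tau>0$ and $\tau G\le r$, then*

$$|y-\tau h+z-w^*|^2\le|y-w^*|^2-\tau\Delta(y)+5\tau Lr^2+2|z|^2.$$

**Proof.** Apply smoothness from $w_t^k$ to $y$ and convexity from $w_t^k$ to $w^*$, and subtract. This gives the familiar three-point inequality (see, e.g., Karimireddy et al., 2020)

$$\langle\nabla F_k(w_t^k),y-w^*\rangle\ge F_k(y)-F_k(w^*)-\tfrac L2\|w_t^k-y\|^2.$$

Averaging yields $\mathbb E\langle h,y-w^*\rangle\ge\Delta(y)-Lr^2/2$. Next, $|h|\le|\nabla F(y)|+Lr$ and $|\tau h|\le r$. Arguing as in (5), and then using (2), we get

$$|z-\tau h|^2-2|z|^2\le2\tau r|h|\le\tau\Big(\frac{|\nabla F(y)|^2}{2L}+4Lr^2\Big)\le\tau\Delta(y)+4\tau Lr^2.$$

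Expand $|(y-w^*)+(z-\tau h)|^2$ and insert the two estimates. ∎

**Proof of Theorem 2.** By Lemma 1 and (4), Lemma 3 applies to each round with $y=x$, $\tau=\eta$ and $r=R=E\alpha G$. Summing over rounds gives

$$\sum_{\text{rounds}}\eta\,\Delta(\bar w_a)\le\|w_0-w^*\|^2+5\alpha TLR^2+2T\alpha^2V.$$

Divide by $\sum\eta=\alpha T$. ∎

## Appendix C. Proofs for Nesterov Accelerated FedAvg

Keep the notation $x,\eta,R,h$, and let $m=\sum_{t,k}p_km_t^k$ be the total momentum of a round.

**Lemma 4 (A round with momentum).** *Let $\alpha_t$ and $\beta_t$ be non-increasing, with $\alpha_t\le2\alpha_{t+E}$ and $0\le\beta_t\le\frac1{10}$. In every round and for every $k$,*

$$|x-v_a^k|\le8R,\qquad\sum_t|m_t^k|\le10\beta_aR\le R,\qquad|w_t^k-x|\le2R\quad(a\le t<b).$$

*Moreover, $\bar w_b=x-\eta h+m+z$, where $z$ has mean zero given the history up to time $a$ and $|z|^2\le4(b-a)\alpha_a^2V$.*

**Proof of Theorem 3.** Since $\gamma\ge\max\{32,E\}$, we have $10\beta_t\le\mu\alpha_t\le1$ and $\alpha_t\le2\alpha_{t+E}$. So Lemma 4 applies, and $|m|\le\min\{R,\eta LR\}$. The vector $h'=h-m/\eta$ satisfies $|\eta h'|\le2R$ and $|h'-\nabla F(x)|\le3LR$.

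Apply Lemma 2 to $h'$ with radius $3R$. With $\theta$ as in Appendix A, and with $\alpha_a\le\frac{12}{\mu(b+\gamma)}$,

$$\Delta(\bar w_b)\le\theta^3\Delta(\bar w_a)+(b-a)\big(4L\alpha_a^2V+9L^2\alpha_a^3E^2G^2\big)\le\theta^3\Delta(\bar w_a)+31(1-\theta)B_b.$$

The same estimate holds for $\Delta(\bar v_b)$, because the decomposition of $\bar v_b$ only omits the sampling error and the terms $m_{b-1}^k$. The induction of Appendix A now gives $\Delta(\bar v_T)\le31B_T$. ∎

**Proof of Theorem 4.** We use the standard change of variables for momentum (Yang et al., 2016), which Qu et al. also use:

$$y_t=\frac{\bar w_t-\beta\bar v_t}{1-\beta},\qquad y_0=w_0.$$

Since $m=\beta(\bar v_b-\bar v_a)$, Lemma 4 gives $y_b=y_a-\tau h+z/(1-\beta)$ with $\tau=\eta/(1-\beta)$. From $|x-\bar v_a|\le8R$ we get $|y_a-x|\le R$ and $|y_a-\bar v_a|\le9R$.

Lemma 3 thus applies at $y_a$ with $r=3R$, and its noise term is $2|z|^2/(1-\beta)^2\le9\tau\alpha V$. Summing over rounds shows that some round has

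$$\Delta(y_a)\le\frac{\|w_0-w^*\|^2}{\alpha T}+9\alpha V+45LR^2\le9C_T.$$

For this round, smoothness, Young's inequality and (2) give

$$\Delta(\bar v_a)\le2\Delta(y_a)+L|\bar v_a-y_a|^2\le18C_T+81LR^2\le35C_T.\qquad∎$$

### C.1 Deferred Proof of Lemma 4

We use induction over rounds. The bound $|x-v_a^k|\le8R$ is trivial for $a=0$. Assume it for the current round, and write

$$v_{t+1}^k-v_t^k=(w_t^k-v_t^k)-\alpha_tg_{t,k}.$$

The term in parentheses is $x-v_a^k$ for $t=a$ and $m_{t-1}^k$ for $a<t<b$. Hence $M=\sum_t|m_t^k|$ satisfies $M\le\beta_a(8R+M+R)$, which gives $M\le10\beta_aR\le R$.

It follows that $w_t^k$, $v_{t+1}^k$ and $v_{t+1}^k+m_t^k$ are all within $2R$ of $x$ in the norm $|\cdot|$, for $a\le t<b$. Jensen's inequality gives $|\bar w_b-x|\le2R$. Therefore $|\bar w_b-v_b^k|\le4R\le8E\alpha_bG$, which is the hypothesis for the next round.

Finally, $z$ consists of the gradient noise and the error in sampling the vectors $v_b^k+m_{b-1}^k$. The computation in Lemma 1 applies with $2R$ in place of $R$. ∎

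## Appendix D. Scheme II with Unequal Weights

Qu et al. describe Scheme II without requiring $p_k=1/N$. If the weights are unequal and $K<N$, the total weight $Q=\sum_{k\in\mathcal S_b}q_k$ has mean one but is not constant. Averaging then rescales the model by a random factor.

**Proposition 1.** *Consider Scheme II with unequal weights and $K<N$.*

1. *Under Assumptions 1–4, the bound of Theorem 1 can fail, whatever constant multiplies it.*
2. *If the server averages increments, setting $\bar w_b=x+\sum_{k\in\mathcal S_b}q_k(v_b^k-x)$, then Theorems 1 and 2 hold with $1/K$ replaced by $\nu_{\max}/K$ in $V$.*
3. *For the unmodified rule, suppose that Assumption 4 holds with one $G$ for all $t\ge0$. Then Theorem 1 holds up to a factor depending only on $p$ and $K$.*

**Proof.** (1) Take $N=2$, $K=1$, $p=(\frac34,\frac14)$, $w_0=1$ and $T=E$. Give each device one data point with loss $\frac12(w-1)^2$. All gradients vanish before time $T$, so $\sigma=G=0$ and $B_T=0$. But $\bar w_T\in\{\frac12,\frac32\}$, so $\Delta(\bar w_T)=\frac18$.

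(2) Only the sampling error in Lemma 1 changes. It is now the error of a mean of $K$ uniform draws without replacement from the vectors $Np_k(v_b^k-x)$. Its second moment is at most $\frac NK\sum_kp_k^2R^2\le\nu_{\max}R^2/K$.

(3) Let $\lambda=|Q|>1$ and $c_a=\nu_{\max}E\alpha_aG/(\lambda-1)$. In a complete round,

$$\bar w_b=Qx+\sum_{k\in\mathcal S_b}q_k(v_b^k-x).$$

The sample is independent of the local models, and $Q\le\nu_{\max}$. So the first term has norm $\lambda|x|$ and the second has norm at most $\nu_{\max}R$. Since $c_b\le c_a$, we obtain $|\bar w_b|-c_b\ge\lambda(|\bar w_a|-c_a)$.

Strong convexity and Assumption 4 give $|\bar w_a|\le\|w^*\|+G/\mu$ at the start of every round. This excludes geometric growth, so $|\bar w_a|\le c_a$ in every round. The sampling error is still centered, and

$$|\bar w_b-\bar v_b|\le|Q-1|\,c_a+(\nu_{\max}+1)R=CR,$$

where $C$ depends only on $p$ and $K$. Appendix A now applies with $C^2$ in place of $1/K$. ∎

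## References

Ajalloeian, A. and Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

Bertsekas, D. P. and Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642.

Haddadpour, F. and Mahdavi, M. (2019). On the convergence of local descent methods in federated learning. arXiv:1910.14425.

Huo, Z., Yang, Q., Gu, B., Carin, L., and Huang, H. (2020). Faster on-device training using new federated momentum algorithm. arXiv:2002.02090.

Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*. arXiv:1910.06378.

Li, X., Huang, K., Yang, W., Wang, S., and Zhang, Z. (2020). On the convergence of FedAvg on non-IID data. In *ICLR*.

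McMahan, H. B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. In *AISTATS*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Polyak, B. T. (1963). Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878.

Qu, Z., Lin, K., Li, Z., Zhou, J., and Zhou, Z. (2023). A unified linear speedup analysis of Federated Averaging and Nesterov FedAvg. *Journal of Artificial Intelligence Research*, 78:1143–1200. arXiv:2007.05690.

Stich, S. U. (2019). Local SGD converges fast and communicates little. In *ICLR*.

Wang, Z., Huang, K., Johansson, K. H., and Pu, S. (2026). On Federated Averaging with partial participation under a general variance condition. arXiv:2611.14239.

Yang, H., Fang, M., and Liu, J. (2021). Achieving linear speedup with partial worker participation in non-IID federated learning. In *ICLR*. arXiv:2101.11203.

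Yang, T., Lin, Q., and Li, Z. (2016). Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257.

Yu, H., Yang, S., and Zhu, S. (2019). Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In *AAAI*. arXiv:1807.06629.
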